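# Optimal Compounding-Error Rates for the Multi-step Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-step model predicts the result of a whole action sequence, so it never receives its own predictions as input. Asadi, Misra, Kim and Littman (2019) bounded its error in the average $H$-step value by a quantity of order $H/\sqrt n+H^2/n$, given $n$ samples and zero training error. Their proof assumes that the policy treats true and predicted states alike. We show that one calibration step reduces the error to $\tilde O(H/n)$. We then remove the assumption. Errors can now compound through the policy, and we determine how fast. The rate stays $H/n$ under weak feedback, becomes $H^{3/2}/n$ for Hellinger-Lipschitz policies and $H^2/n$ for total-variation-Lipschitz policies, and never exceeds $H/\sqrt n$. Our upper bounds need neither deterministic nor continuous dynamics. Lower bounds for arbitrary learners match each rate up to logarithmic factors.

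## 1 Introduction

Model-based reinforcement learning replaces expensive interaction with rollouts in a learned model. The usual model looks one step ahead and is applied repeatedly, so an early mistake corrupts every later input. The standard bounds on this compounding error grow exponentially with the horizon when the dynamics are expansive (Asadi et al., 2018).

Asadi et al. (2019) proposed a multi-step model, $\mathrm M^3$, that predicts each future state from the first state and the intervening actions. Their main result, Theorem 3, concerns two-layer ReLU networks trained on $n$ samples. It states that

$$\big|\mathbb E_{s_1}[V(s_1)-\widehat V(s_1)]\big|\le (H-1)C_1+\tfrac{H(H-1)}2C_2. \tag{1}$$

Here $C_1$ is at least of order $L(\Delta_1+d/\sqrt n)$ and $C_2=2\sqrt2Ld/n$, where $L$ is the Lipschitz constant of the reward, $d$ the state dimension, and $\Delta_1$ the training error. Their one-step bound has a further factor of order $H$ on $C_1$.

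The proof of (1) assumes that the policy has the same action distribution at true and predicted states. We call this *agreement*. Without it, a wrong prediction changes the next action, and that action is an input to all later predictions.

To our knowledge, the cost of this feedback has not been determined. Talvitie (2017) obtains multi-step guarantees for rollout policies that ignore the state. Somalwar et al. (2025, 2026) compare one-step and multi-step predictors asymptotically for linear systems. Li et al. (2026) and Song et al. (2026) bound state errors along a fixed action sequence. Moreover, averaging the observed returns already gives error $H/\sqrt n$, so (1) shows no gain in rate from having a model.

Our main contribution is to find the optimal rates for the hypothesis space of Asadi et al., with and without agreement. Table 1 summarizes them. Calibrated $\mathrm M^3$ attains the rates for the criterion in (1), and ordinary $\mathrm M^3$ attains those for the whole value function.

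| Policy | Error in the average value | Error in the value function |
|---|---|---|
| Agreement, bound (1) | $H/\sqrt n+H^2/n$ | not stated |
| Agreement or weak feedback | $H/n$ | $H/\sqrt n$ |
| Hellinger-Lipschitz (includes softmax) | $H^{3/2}/n$ | $H^{3/2}/\sqrt n$ |
| Total-variation-Lipschitz | $H^2/n$ | $H^2/\sqrt n$ |
| Arbitrary | $H/\sqrt n$ | $H$ |

*Table 1: Dependence on $H$ and $n$, up to logarithms, for $\ell_1$-bounded networks with zero training error. The last four rows have matching lower bounds, and the last row caps the three above it.*

## 2 Background and Notation

We consider a Markov decision process (MDP) with states $\mathcal S=[-1,1]^d$, a finite action set $\mathcal A$, horizon $H\ge2$ and any start distribution $\mu$. The transitions are unknown and may be stochastic. The agent knows its policy $\pi$ and the reward $R:\mathcal S\times\mathcal A\to[0,1]$. The return is $G=\sum_{h=1}^HR(s_h,a_h)$, and $V(s)=\mathbb E[G\mid s_1=s]$.

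States carry the $\ell_1$ norm, written $\|\cdot\|$. The letters $C,c$ denote positive absolute constants. We assume $n\ge8$, and $\tilde O$ hides powers of $\Lambda=\log(ndH|\mathcal A|/\delta)$, where $\delta\in(0,1)$ is the failure probability.

### 2.1 Lipschitz Continuity

We assume $|R(s,a)-R(s',a)|\le L\|s-s'\|$ for all $s,s',a$.

**Definition 1.** For $p\in[1,2]$ and $K\in[0,\infty]$, the policy is *$(p,K)$-smooth* if, for all $s\ne s'$,

$$\big\|\pi(\cdot\mid s)^{1/p}-\pi(\cdot\mid s')^{1/p}\big\|_p\le K\|s-s'\|.$$

The cases $p=1$ and $p=2$ are Lipschitz continuity in total variation and in Hellinger distance. A softmax of $2K$-Lipschitz logits is $(2,K)$-smooth. Every policy qualifies with $K=\infty$.

### 2.2 Rademacher Complexity

For a class $\mathcal F$ of $[-1,1]$-valued functions and independent uniform signs $\sigma_i$, let

$$\mathrm{Rad}_n(\mathcal F)=\sup_{x_1,\dots,x_n}\mathbb E\sup_{f\in\mathcal F}\Big|\frac1n\sum_i\sigma_if(x_i)\Big|.$$

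We use Theorem 1 of Srebro et al. (2010) for the squared loss. Given $n$ i.i.d. examples with labels in $[-1,1]$, let $\mathcal L$ and $\widehat{\mathcal L}$ be the true and empirical mean squared errors. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies

$$\mathcal L(f)\le\widehat{\mathcal L}(f)+C\Big(r\sqrt{\widehat{\mathcal L}(f)}+r^2\Big),\qquad r=\mathrm{Rad}_n(\mathcal F)\log^{3/2}n+\sqrt{\frac{\log(1/\delta)}n}. \tag{2}$$

### 2.3 Transition-Model Notation

Write $\mathbf a_h=(a_1,\dots,a_h)$. A *model* is a sequence of heads $\widehat T_h:\mathcal S\times\mathcal A^h\to\mathcal S$ for $1\le h<H$. Its predictions are $\hat s_1=s_1$ and $\hat s_{h+1}=\widehat T_h(s_1,\mathbf a_h)$. An $\mathrm M^3$ rollout draws $a_h\sim\pi(\cdot\mid\hat s_h)$, and $\widehat V(s_1)$ is its expected return.

We measure prediction error on real trajectories, giving the model the real actions:

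$$e_h=\|s_h-\hat s_h\|,\qquad\varepsilon=\max_{h\le H}\|e_h\|_{L^2}.$$

Agreement means that $\pi(\cdot\mid s_h)=\pi(\cdot\mid\hat s_h)$ almost surely for every $h$.

A *$q$-bounded model* is one in which each coordinate of each head is a network

$$\sum_jw_j\,\mathrm{ReLU}(u_j^\top s+v_j^\top\mathbf a_h),\qquad\|w\|_1\le1,\quad\|u_j\|_q\le1,\quad\|v_j\|_q\le1,$$

of any width, clipped to $[-1,1]$. The actions are one-hot encoded and concatenated. The proof in Asadi et al. (2019) specifies $q=1$ but uses only the Euclidean bound, so we treat both $q=1$ and $q=2$. Put $\kappa=1$ if $q=1$, and $\kappa=d+H$ if $q=2$.

## 3 Calibrated $\mathrm M^3$ – Correcting Rollouts with Real Trajectories

We fit the model on $n$ independent trajectories of $\pi$ and use another $n$ to estimate its average bias. The obvious estimate, $G-\widehat V(s_1)$, can have variance of order $H^2$ even for a perfect model, because the actions are random. We use the model to cancel that randomness.

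Define the model's values on the tree of action sequences by

$$W_H(s_1,\mathbf a_H)=\sum_{h=1}^HR(\hat s_h,a_h),\qquad W_{h-1}(s_1,\mathbf a_{h-1})=\sum_a\pi(a\mid\hat s_h)\,W_h(s_1,\mathbf a_{h-1},a).$$

These lie in $[0,H]$, and $W_0=\widehat V(s_1)$. Along a real trajectory, abbreviate $\pi_h=\pi(\cdot\mid s_h)$, $\hat\pi_h=\pi(\cdot\mid\hat s_h)$ and $Q_h(a)=W_h(s_1,\mathbf a_{h-1},a)$. Each increment splits into noise and drift:

$$W_h-W_{h-1}=\xi_h+b_h,\qquad\xi_h=Q_h(a_h)-\langle\pi_h,Q_h\rangle,\qquad b_h=\langle\pi_h-\hat\pi_h,Q_h\rangle.$$

Let $B_h=b_1+\dots+b_h$, and let $\tau$ be the largest $t\le H$ such that $|B_h|\le H$ for all $h\le t$. The *residual* of the trajectory is

$$Z=G-\widehat V(s_1)-\sum_{h\le\tau}\xi_h.$$

Without the stopping time, $Z+\widehat V(s_1)$ is the on-policy doubly robust estimator of Jiang and Li (2016) and Thomas and Brunskill (2016), applied to the action tree. Stopping keeps $Z$ of order $H$ even when the model is poor.

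Let $k=\lceil8\log(2/\delta)\rceil$, and assume $k\le n$. Form $k$ disjoint blocks of $\lfloor n/k\rfloor$ calibration trajectories, and let $\hat c$ be the median of the block averages of $Z$. The calibrated value is

$$\widetilde V(s)=\widehat V(s)+\hat c.$$

This procedure does not use $L$, $K$, $p$ or $\mu$.

## 4 Value-Function Error Bounds

Our first result converts prediction error into value error. Proofs are deferred to the Appendix. For a *feedback factor* $F$, define

$$\Phi(\varepsilon)=H\min\{1,(L+F)\varepsilon\},$$

with $\Phi=H$ when $F=\infty$.

**Theorem 1.** *For every MDP, model and $(p,K)$-smooth policy,*

$$\mathbb E[Z\mid s_1]=V(s_1)-\widehat V(s_1)\qquad\text{and}\qquad\|Z\|_{L^2}\le24\,\Phi(\varepsilon),$$

*where one may take*

1. *$F=0$ under agreement;*
2. *$F=KH^{1/p}$ in all cases;*
3. *$F=K$ if the model is $1$-bounded and $Kd\le1/2$ (weak feedback).*

Thus $\Phi$ controls both the value error and the noise in measuring that error. No Lipschitz constant of the dynamics appears.

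## 5 Analysis of Generalization Error

It remains to bound $\varepsilon$. Define the training error on the first $n$ trajectories by

$$\Delta=\max_{h\le H}\sum_{j=1}^d\Big(\frac1n\sum_{i=1}^n(s^i_{h,j}-\hat s^i_{h,j})^2\Big)^{1/2}.$$

If each head has mean $\ell_1$ training error at most $\Delta_1$, as in (1), then Cauchy–Schwarz gives $\Delta\le\sqrt{2d\Delta_1}$.

**Lemma 1.** *With probability at least $1-\delta/2$, every $q$-bounded model satisfies $\varepsilon\le\Delta+Cd\Lambda^2\sqrt{\kappa/n}$.*

Together with Theorem 1, this yields the main result.

**Theorem 2.** *Let a $q$-bounded model be chosen in any way from the first $n$ trajectories. Let $F$ be as in Theorem 1, and put $\bar\varepsilon=\Delta+d\Lambda^2\sqrt{\kappa/n}$. With probability at least $1-\delta$:*

- *ordinary $\mathrm M^3$ satisfies*
$$\mathbb E_{s_1}\big|V(s_1)-\widehat V(s_1)\big|\le C\,\Phi(\bar\varepsilon);$$
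- *calibrated $\mathrm M^3$ satisfies*
$$\big|\mathbb E_{s_1}[V(s_1)-\widetilde V(s_1)]\big|\le C\,\Phi(\bar\varepsilon)\sqrt{\frac{\log(2/\delta)}n}.$$

Under the hypotheses of (1), the second bound is

$$\tilde O\Big(LH\Big(\sqrt{\frac{d\Delta_1}n}+\frac{d\sqrt\kappa}n\Big)\Big).$$

For $q=1$, the quadratic term of (1) disappears and the sampling term falls from $d/\sqrt n$ to $d/n$. The training error also ceases to be an error floor. Its contribution vanishes as $n$ grows, and $\sqrt{d\Delta_1/n}\le\Delta_1+d/n$ always. For $q=2$, the sampling term has order $H^{3/2}/n$ in $H$ and $n$.

## 6 Lower Bounds

Call a problem *$\Delta$-realizable* if some $q$-bounded model predicts every coordinate of a real trajectory to within $\Delta/d$, almost surely. On such a problem the learner can attain training error at most $\Delta$.

**Theorem 3.** *Let $\Delta\in[0,1]$ and $d\ge C\log(nH)$. Suppose that one of the following holds:*

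- *$q=1$, $Kd\le1/2$ and $F=K$;*
- *$q=1$, $Kd\ge8$ and $F=KH^{1/p}$;*
- *$q=2$, $K\ge2$, $d\le H\le n$ and $F=KH^{1/p}$.*

*Put $\underline\varepsilon=\Delta+d\sqrt{\kappa/n}/\log^3n$. Consider any learner that knows $\mu,\pi,R$ and maps $2n$ trajectories to a function $U$. Each of the inequalities*

$$\mathbb E_{s_1}|V-U|\ge c\,\Phi(\underline\varepsilon),\qquad\big|\mathbb E_{s_1}[V-U]\big|\ge c\,\Phi(\underline\varepsilon)/\sqrt n$$

*holds with probability at least $1/4$ on some $\Delta$-realizable problem with deterministic dynamics, two actions, an $L$-Lipschitz reward and a $(p,K)$-smooth policy.*

In these ranges, both parts of Theorem 2 are optimal up to logarithms, jointly in $H,n,d,L,K$ and $\Delta$. The case $K=0$ covers agreement.

The same construction shows that small training error alone cannot give the faster rate.

**Proposition 1.** *In the setting of Theorem 3 with $q=1$ and $\Delta=0$, there is a problem on which every dataset admits a $1$-bounded model with zero training error and $|\mathbb E_{s_1}[V-\widehat V]|\ge c\,\Phi(\underline\varepsilon)$.*

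Taking $L=0<K$ shows that (1) fails without agreement, since its right side is then zero.

Finally, Asadi et al. compare one-step and multi-step models through two upper bounds. We give a lower bound on the one-step side. A *one-step sample* is a tuple $(h,s_h,a_h,s_{h+1})$ taken from a fresh trajectory at a uniformly random step $h\le H$.

**Proposition 2.** *There are two $0$-realizable problems with $q=1$, $d=2$, $L=1$ and $K=0$ such that any learner given $n$ one-step samples has*

$$\big|\mathbb E_{s_1}[V-U]\big|\ge c\min\{H^2/n,\ H/\sqrt n\}$$

*with probability at least $1/4$ on one of them.*

For $n\ge H^2$, this exceeds the multi-step rate by a factor of $H$, up to logarithms. As in (1), the comparison counts examples per head. It does not equate the total numbers of transitions.

## 7 Discussion

Calibration can also be used to select a model. Suppose $\mu$ is known and the problem is $0$-realizable. Among models with zero training error, choose one whose average value is nearest to $\mathbb E_{s_1}\widetilde V$, up to any tolerance. The exact model is a candidate, so the chosen model's error is at most twice that of $\widetilde V$, plus the tolerance. The faster rate is therefore attained by ordinary rollouts of a model in the original hypothesis space.

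Our guarantees are statistical. We treat expectations inside the model as exact, as (1) does. The upper bounds hold for every $\mu$, including the stationary distribution used by Asadi et al. The lower bounds use non-stationary starts. For the average value this is unavoidable, since under stationarity $H\sum_a\pi(a\mid s)R(s,a)$ already has the correct mean.

Several ingredients come from earlier work. Gaining $n^{-1/2}$ by averaging the residuals of a fitted function goes back to Bakhvalov (1959). Blanchet et al. (2023) give a minimax treatment, and Hemo et al. (2026) use simulators for control variates in policy evaluation. Our bound on $V-\widehat V$ follows the simulation lemma (Kearns and Singh, 2002) when $p=1$, and resembles the Hellinger analysis of imitation learning by Foster et al. (2024) when $p=2$. The second-moment argument is a form of Fefferman's martingale inequality (Garsia, 1973), and the weak-feedback argument follows Dobrushin (1970).

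The lower bounds combine three known ideas: hiding random labels on unseen inputs (as in Srebro et al., 2010), memorizing labels with small weights (as in Bubeck et al., 2020), and making one mistake irreversible (Ross and Bagnell, 2010). What we add is the residual bound for multi-step rollouts under feedback, and the matching rates that follow.

## 8 Conclusion

With calibration, the multi-step model estimates the average value at rate $H/n$ under agreement. Under strong feedback, errors compound through the actions and the horizon factor becomes $H^{1+1/p}$. No learner avoids this cost.

## 9 Future Work

Our bounds leave logarithmic gaps. They do not locate the transition inside $1/2<Kd<8$, and faster rates may hold when $d$ is much smaller than $\log n$. Evaluating policies other than the one that collected the data is a separate problem, because multi-step losses can require coverage of whole action sequences (Jiang, 2024).

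## 10 Appendix

### 10.1 Proofs of the Upper Bounds

**Proof of Theorem 1.** Let $\mathcal G_h=\sigma(s_1,a_1,\dots,s_h)$ be the history just before $a_h$ is drawn. Then $Q_h$, $b_h$ and the event $\{h\le\tau\}$ are $\mathcal G_h$-measurable, and $\mathbb E[\xi_h\mid\mathcal G_h]=0$. This proves the identity for $\mathbb E[Z\mid s_1]$.

Since $\sum_{h\le\tau}\xi_h=W_\tau-W_0-B_\tau$, we have

$$Z=(G-W_H)+Y,\qquad Y=W_H-W_\tau+B_\tau.$$

The first term satisfies $|G-W_H|\le\min\{H,L\sum_he_h\}$, so its $L^2$ norm is at most $LH\varepsilon$.

If $\tau=H$, then $Y=B_H$ and $|Y|\le H$. Otherwise $|Y|\le2H$ and $|B_{\tau+1}|>H$. With $\tau'=\min\{\tau+1,H\}$, both cases give

$$|Y|\le2\min\Big\{H,\sum_{h\le\tau'}|b_h|\Big\}. \tag{3}$$

In particular $|Z|\le3H$, which settles $K=\infty$ in Case 2. It remains to bound $\|Y\|_{L^2}$.

*Case 1.* Under agreement every $b_h$ vanishes, so $Y=0$.

*Case 2.* Define

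$$\eta_h=\|\pi_h^{1/p}-\hat\pi_h^{1/p}\|_p,\qquad X_h(a)=\frac{Q_h(a)-\langle\pi_h,Q_h\rangle}H,\qquad\sigma_h^2=\langle\pi_h,X_h^2\rangle.$$

Then $\eta_h\le Ke_h$, $|X_h|\le1$ and $\sigma_h\le1$. Put

$$N=\Big(\sum_{h\le H}\eta_h^2\Big)^{1/2},\qquad I=\sum_{h\le\tau}\eta_h\sigma_h.$$

We have $\|N\|_{L^2}\le K\sqrt H\,\varepsilon$, and we claim that

$$\|I\|_{L^2}\le3\|N\|_{L^2}. \tag{4}$$

Let $\bar\sigma_h=\sigma_h\mathbf 1\{h\le\tau\}$. Given $s_1$, the variable $H^{-1}\sum_{h\le\tau}\xi_h=(W_\tau-W_0-B_\tau)/H$ lies in an interval of length $3$. Its variance given $\mathcal G_k$ is therefore at most $9/4$. By orthogonality of martingale differences,

$$\mathbb E\Big[\sum_{h\ge k}\bar\sigma_h^2\,\Big|\,\mathcal G_k\Big]\le\frac94.$$

The partial sums $I_h=\sum_{k\le h}\eta_k\bar\sigma_k$ are bounded, nondecreasing and $\mathcal G_h$-measurable. Hence

$$\mathbb E\sum_hI_h^2\bar\sigma_h^2=\mathbb E\sum_k(I_k^2-I_{k-1}^2)\sum_{h\ge k}\bar\sigma_h^2\le\frac94\,\mathbb EI^2.$$

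Also $I^2\le2\sum_h\eta_hI_h\bar\sigma_h$. Cauchy–Schwarz now gives $\mathbb EI^2\le2\|N\|_{L^2}\cdot\frac32\|I\|_{L^2}$, which is (4).

Next we bound the drift. For $x,y\ge0$ and $p\in[1,2]$, with the convention $0^0=1$,

$$|x^p-y^p|\le p|x-y|\max\{x,y\}^{p-1}\le2|x-y|x^{p-1}+2|x-y|^p.$$

Apply this to $b_h/H=\langle\pi_h-\hat\pi_h,X_h\rangle$, with $x=\pi_h(a)^{1/p}$ and $y=\hat\pi_h(a)^{1/p}$. The conjugate exponent $p'$ is at least $2$, so $\langle\pi_h,|X_h|^{p'}\rangle\le\sigma_h^2$. Hölder's inequality gives

$$|b_h|/H\le2\eta_h\sigma_h^{\nu}+2\eta_h^p,\qquad\nu=2-2/p\in[0,1].$$

For $p=1$, this follows directly from $|X_h|\le1$.

Let $\rho=H^{1/p-1/2}=H^{(1-\nu)/2}$. Since $t^\nu\le1+t$ for $t\ge0$, we have $\sigma_h^\nu\le H^{-\nu/2}(1+\sqrt H\sigma_h)$. Moreover, $\sum_h\eta_h\le\sqrt HN$, and each single term $\eta_h\sigma_h$ is at most $N$. These facts and the power-mean inequality give

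$$\sum_{h\le\tau'}\eta_h\sigma_h^\nu\le\rho(2N+I),\qquad\sum_{h\le H}\eta_h^p\le(\rho N)^p.$$

Substitute into (3), and use $\min\{1,x+2t^p\}\le x+2t$ for $x,t\ge0$. This yields $|Y|\le4H\rho(3N+I)$. By (4),

$$\|Y\|_{L^2}\le24KH^{1+1/p}\varepsilon.$$

*Case 3.* For nonnegative unit vectors $x,y$ in $\ell_p$, write coordinatewise

$$x^p-y^p=p(x-y)\int_0^1\big(tx+(1-t)y\big)^{p-1}dt.$$

Hölder's inequality gives $\|x^p-y^p\|_1\le p\|x-y\|_p$. Thus the total variation distance between $\pi(\cdot\mid s)$ and $\pi(\cdot\mid s')$ is at most $K\|s-s'\|$.

For $k<h$, let $c_{hk}$ be the supremum, over all inputs, of the change in $\hat s_h$ caused by changing only $a_k$. One coordinate changes by at most $\sum_j|w_j|\,\|v_{j,k}\|_1$, where $v_{j,k}$ is the block of $v_j$ that reads $a_k$. Summing over $k$ and over coordinates gives $\sum_{k<h}c_{hk}\le d$.

For $k\le h$, define $\omega_{hk}$ in the same way for $W_h$. Put $\Omega_h=\sum_{k\le h}\omega_{hk}$, with $\Omega_0=0$. The definition of $W_H$ gives $\Omega_H\le H(1+Ld)$. The recursion for $W_{h-1}$ gives

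$$\omega_{h-1,k}\le\omega_{hk}+Kc_{hk}\,\omega_{hh}\qquad(k<h).$$

Summing over $k<h$ and using $Kd\le1/2$, we get $\Omega_{h-1}\le\Omega_h-\omega_{hh}/2$. Hence $\sum_h\omega_{hh}\le2H(1+Ld)$. Finally $|b_h|\le Ke_h\omega_{hh}$, so (3) gives

$$\|Y\|_{L^2}\le4KH(1+Ld)\varepsilon\le(4K+2L)H\varepsilon.$$

In each case, $\|Z\|_{L^2}\le\min\{3H,\ LH\varepsilon+\|Y\|_{L^2}\}\le24\Phi(\varepsilon)$. ∎

**Proof of Lemma 1.** Composition with a $1$-Lipschitz function that fixes $0$ at most doubles $\mathrm{Rad}_n$ (Ledoux and Talagrand, 1991, Theorem 4.12). Taking the absolute convex hull leaves it unchanged. Apply these facts to the clipping, the outer weights and the ReLU. With $q'$ conjugate to $q$, one coordinate of one head has

$$\mathrm{Rad}_n\le\frac4n\sup\Big(\mathbb E\Big\|\sum_i\sigma_is^i\Big\|_{q'}+\mathbb E\Big\|\sum_i\sigma_i\mathbf a^i_h\Big\|_{q'}\Big),$$

where the supremum is over the inputs.

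For $q=1$, the sub-Gaussian maximal inequality bounds the two expectations by $\sqrt{2n\log(2d)}$ and $\sqrt{2n\log(2H|\mathcal A|)}$. For $q=2$, Jensen's inequality bounds them by $\sqrt{nd}$ and $\sqrt{nH}$. In both cases $\mathrm{Rad}_n\le C\sqrt{\kappa\Lambda/n}$.

Inequality (2) implies $\sqrt{\mathcal L}\le\sqrt{\widehat{\mathcal L}}+Cr$. Apply it to each coordinate of each head with failure probability $\delta/(2dH)$, so that $r\le C\Lambda^2\sqrt{\kappa/n}$. A union bound and Minkowski's inequality over the $d$ coordinates finish the proof. ∎

**Proof of Theorem 2.** Condition on a training set for which Lemma 1 holds. Theorem 1 gives $\|Z\|_{L^2}\le C\Phi(\bar\varepsilon)$. The first claim follows because $\mathbb E|V-\widehat V|\le\mathbb E|Z|$.

For the second claim, note that $\mathbb E_{s_1}[V-\widetilde V]=\mathbb EZ-\hat c$. Each block contains at least $n/(2k)$ independent residuals. By Chebyshev's inequality, its average is within $2\|Z\|_{L^2}\sqrt{2k/n}$ of $\mathbb EZ$ with probability at least $3/4$. By Hoeffding's inequality, the median is that close except with probability at most $e^{-k/8}\le\delta/2$. ∎

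### 10.2 Proofs of the Lower Bounds

Let $m$ be the power of two in $[4n,8n)$. Set $\ell=1$ if $q=1$, and let $\ell$ be the largest power of two not exceeding $H/2$ if $q=2$. Under the hypotheses of Theorem 3, $\kappa/8\le\ell\le H/2$ and $m=\ell2^k$ with $1\le k\le C\log n$.

A *context* is one of the $m$ pairs $(i,x)\in\{1,\dots,\ell\}\times\{0,1\}^k$. A *labeling* $g$ assigns a bit to every context. The actions are $0$ and $1$. When $q=2$, we fix an $\ell\times\ell$ Hadamard matrix $\mathsf H$ and identify its entries $-1,1$ with these actions.

**Lemma 2.** *Suppose the state input contains $x$ and a coordinate equal to $1$. If $q=2$, suppose also that the first $\ell$ actions form row $i$ of $\mathsf H$. Let $\alpha_0=c\sqrt{\ell/n}/\log^3n$, with $c$ small enough. For at least three quarters of the labelings $g$, some $q$-bounded network computes $\alpha_0g(i,x)$ on all contexts. If $q=1$, this holds for every labeling.*

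**Proof.** For $J\subseteq\{1,\dots,k\}$, let $t_J=\sum_{j\in J}x_j$. Take the Fourier expansion $g(i,x)=\sum_J\hat g_i(J)(-1)^{t_J}$, and put $\lambda_J=\max_i|\hat g_i(J)|$. The triangle wave

$$\zeta(t)=-\tfrac12\mathrm{ReLU}(1)+\mathrm{ReLU}\big(t+\tfrac12\big)+2\sum_{l=1}^k(-1)^l\,\mathrm{ReLU}\big(t-l+\tfrac12\big)$$

satisfies $\zeta(l+u)=(-1)^lu$ for $l\in\{0,\dots,k\}$ and $|u|\le1/2$. Therefore

$$g(i,x)=\sum_{J:\lambda_J>0}2\lambda_J\,\zeta\big(t_J+\beta_J(i)\big),\qquad\beta_J(i)=\frac{\hat g_i(J)}{2\lambda_J}\in\big[-\tfrac12,\tfrac12\big].$$

If $q=1$, then $\beta_J$ is a constant. If $q=2$, then $\beta_J=\mathsf Hv$ with $\|v\|_2=\|\beta_J\|_2/\sqrt\ell\le1/2$. So $\beta_J(i)$ is a linear function of the one-hot actions, with weights $\pm v$ of total Euclidean norm below $1$.

In both cases every unit has state weights of $\ell_1$ norm at most $2k$. Divide all inner weights by $2k$ and multiply the outer weights by $2k$. This represents $g$ with admissible inner weights and total outer weight at most $16k^2\sum_J\lambda_J$.

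If $\ell=1$, Parseval's identity and Cauchy–Schwarz give $\sum_J\lambda_J\le2^{k/2}$ for every $g$. In general, draw $g$ uniformly. For $J\ne\emptyset$, the coefficient $\hat g_i(J)$ is an average of $2^k$ independent symmetric $\pm\frac12$ variables, so $\mathbb E\lambda_J\le\sqrt{2^{-k}\log(2\ell)}$. Also $\lambda_\emptyset\le1$. By Markov's inequality, $\sum_J\lambda_J\le C\sqrt{(n/\ell)\log n}$ with probability at least $3/4$. Multiplying by $\alpha_0$ then brings the total outer weight below $1$. ∎

**Proof of Theorem 3.** Set $\alpha=\alpha_0+\Delta/d\le1$, $d'=\lceil d/4\rceil$ and $\gamma=d'\alpha$. Then $\gamma\ge c\,\underline\varepsilon$.

*Dynamics.* A state consists of a constant $1$, the bits $x$, and two blocks $y,z$, each made of $d'$ equal coordinates. If $q=2$, it also contains binary codes for $i$ and for the current step. Unused coordinates are zero. All of this fits because $d\ge C\log(nH)$.

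The context is drawn uniformly and never changes. Initially $y=z=0$. For a labeling $g$, the block $y$ is zero through step $\ell$ and has entries $\alpha g(i,x)$ afterward. If $q=1$, the entries of $z$ always record the previous action. If $q=2$, they are zero through step $\ell+1$ and record the previous action afterward. These rules are deterministic and Markov, and for $q=1$ they need no step counter. Transitions from other states are arbitrary.

If $q=2$, every policy below plays row $i$ of $\mathsf H$ during the first $\ell$ steps.

For each head, every coordinate outside $y$ is zero or a copy of one nonnegative input, so it is represented exactly. For the labelings in Lemma 2, the entries of $y$ are represented to within $\alpha-\alpha_0=\Delta/d$. Those labelings therefore give $\Delta$-realizable problems.

*Rewards and policies.* We give two choices of $(R,\pi)$, neither depending on $g$. In both, the value of a start state has the form

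$$V(i,x)=V_0(i,x)+\Gamma g(i,x), \tag{5}$$

where $V_0$ and $\Gamma$ do not depend on $g$. Write $H'=H-\ell\ge H/2$.

In the first choice, $R=\min\{1,L\|y\|\}$, and the policy plays $0$ outside the Hadamard steps. Then $\Gamma=H'\min\{1,L\gamma\}$.

In the second choice, $R(s,a)=a$. Let $M=1$ if $Kd\le1/2$, and $M=H$ otherwise, so that $F=KM^{1/p}$. Define

$$t=\min\{1,F\gamma\},\qquad\theta_0=\frac1{8M},\qquad\theta_1=\theta_0(1+t)^p\le\frac1{2M}.$$

Note that $\theta_1-\theta_0\ge t\theta_0$. Outside the Hadamard steps, the policy plays $1$ with probability $\theta_0$ when $y=0$, and with probability $\theta_1$ when $y=\alpha\mathbf 1$. If $M=H$, there is one exception: it plays $1$ surely when $z=\mathbf 1$.

If $M=1$, then $\Gamma=H'(\theta_1-\theta_0)\ge H't/8$. If $M=H$, then $z=0$ at step $\ell+1$ with a probability that is at least $7/8$ and does not depend on $g$. Since $(1-\theta_1)^H\ge1/2$,

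$$\Gamma\ge\frac78\sum_{j=1}^{H'}\big[(1-\theta_0)^j-(1-\theta_1)^j\big]\ge\frac78\sum_{j=1}^{H'}\frac{j(\theta_1-\theta_0)}2\ge cHt.$$

Taking the choice with the larger gap gives $\Gamma\ge c\,\Phi(\underline\varepsilon)$.

*Smoothness.* Only finite $K$ needs checking. Let $\psi(\theta)=\theta^{1/p}+1-(1-\theta)^{1/p}$, an increasing bijection from $[0,1]$ to $[0,2]$. Since $\|\cdot\|_p\le\|\cdot\|_1$, a two-action policy is $(p,K)$-smooth whenever $s\mapsto\psi(\pi(1\mid s))$ is $K$-Lipschitz.

Consider the finitely many states described above, allowing both values of $y$ for each context. Take two of them with different action probabilities.

- If $q=2$ and their contexts or steps differ, they are at distance at least $1$, and $K\ge2$.
- If the policy reads $z$ and their $z$ blocks differ, they are at distance at least $d'$, and $Kd'\ge2$.
- Otherwise their probabilities are $\theta_0$ and $\theta_1$, and they are at distance at least $\gamma$. By concavity and $\theta_1\le1/2$,
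$$\psi(\theta_1)-\psi(\theta_0)\le2\big(\theta_1^{1/p}-\theta_0^{1/p}\big)=2t\theta_0^{1/p}\le K\gamma.$$

So $\phi=\psi(\pi(1\mid\cdot))$ is $K$-Lipschitz on this finite set. Extend it to $\mathcal S$ by $s\mapsto\min\{2,\min_{s'}(\phi(s')+K\|s-s'\|)\}$, where $s'$ ranges over the set. Applying $\psi^{-1}$ gives a $(p,K)$-smooth policy on all of $\mathcal S$.

*Unseen labels.* Draw $g$ uniformly. The data visit at most $2n\le m/2$ contexts and depend on $g$ only through their labels. Given the data and the learner's randomness, the other $u\ge m/2\ge16$ labels are independent fair bits.

By (5), at each unseen context at least one value of the label makes $|V-U|\ge\Gamma/2$. With probability at least $1/2$, this occurs at $u/2$ or more contexts. In that event $\mathbb E_{s_1}|V-U|\ge\Gamma/8$.

Also by (5), $\mathbb E_{s_1}[V-U]=(\Gamma/m)(X-x_0)$, where $X$ is Binomial$(u,1/2)$ and $x_0$ is fixed by the conditioning. Each atom of $X$ has mass at most $1/\sqrt u$, so

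$$\Pr\big(|X-x_0|<\sqrt u/8\big)\le\frac{\sqrt u/4+1}{\sqrt u}\le\frac12.$$

Hence $|\mathbb E_{s_1}[V-U]|\ge\Gamma\sqrt u/(8m)\ge\Gamma/(32\sqrt n)$ with probability at least $1/2$.

The labelings excluded by Lemma 2 have probability at most $1/4$. So for each of the two inequalities, some remaining labeling makes it hold with probability at least $1/4$. ∎

**Proof of Proposition 1.** Use the construction above with $g\equiv0$. Given the data, let $g'$ be the indicator of the unseen contexts. By Lemma 2, a $1$-bounded model reproduces the dynamics of $g'$ from every start state in the support of $\mu$, for every action sequence. This model has zero training error. By (5), it satisfies $\mathbb E_{s_1}[\widehat V-V]\ge\Gamma/2$. ∎

**Proof of Proposition 2.** Take one action, states $(y_1,y_2)$, and reward $\mathrm{ReLU}(y_1)$. In problem $j\in\{1,2\}$, the next state is $(\mathrm{ReLU}(y_j),\mathrm{ReLU}(y_j))$. This map is idempotent, so all its iterates are $1$-bounded networks.

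Let $\beta=\frac1{10}\min\{H/n,1/\sqrt n\}$. Start at $(1,0)$ with probability $\beta$, and otherwise at $(0,0)$ or $(1,1)$ with equal probability. The average values of the two problems differ by $(H-1)\beta$.

We bound the squared Hellinger distance $\sum(\sqrt P-\sqrt{P'})^2$ between the two laws of one sample. Given $h=1$, it equals $2\beta$. Given $h>1$, the states $(0,0)$ and $(1,1)$ have probabilities $(1\pm\beta)/2$, in opposite orders in the two problems. The squared distance is then $2(1-\sqrt{1-\beta^2})\le2\beta^2$.

For $n$ independent samples, the squared distance is therefore at most $2n(\beta/H+\beta^2)\le1/4$, and the total variation distance is at most $1/2$. Any test between the two problems errs with probability at least $1/4$ on one of them. An estimate of the average value with error below $(H-1)\beta/2$ would identify the problem, which proves the claim. ∎
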